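\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[small]{titlesec}
\usepackage{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}

\title{\Large A short proof of observer convergence for systems with an energy-preserving non-linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local and global observer convergence theorems of Wynn and Goulart are derived from a single calculation. As in their work, a Lyapunov matrix inequality is assumed to hold on a set containing the state trajectory. The reciprocal of the weighted error norm, shifted by a constant, then satisfies a linear differential inequality, and both theorems follow by integration. No invariant region for the error has to be constructed. The argument also enlarges the local radius of convergence and gives an explicit decay rate. Two examples show the limits of the result.
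\end{abstract}

\section{Introduction}

An observer for a non-linear system is most useful when its convergence can be certified in advance. This note concerns the certificates given by Wynn and Goulart \cite{WG} for the system
\begin{equation}\label{sys}
\dot x = Ax+N(x)x,\qquad y=Cx,\qquad x(0)=x_0\in\mathbb{R}^n.
\end{equation}
Here $A\in\mathbb{R}^{n\times n}$, $C\in\mathbb{R}^{p\times n}$, and the map $N:\mathbb{R}^n\to\mathbb{R}^{n\times n}$ is linear and \emph{energy preserving}:
\begin{equation}\label{energy}
v^\top N(v)v=0,\qquad v\in\mathbb{R}^n.
\end{equation}
The Lorenz equations and many Galerkin models of fluid flow are of this type. There are two main theorems in \cite{WG}. In both, the state lies in an invariant ball, and a Lyapunov inequality with matrix $P\succ0$ holds throughout that ball. Theorem 2.6 of \cite{WG} gives convergence when the initial error is below an explicit bound. Theorem 2.15 gives convergence from every initial error when the non-linearity also preserves the energy defined by $P$.

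Earlier arguments for results of this kind follow two routes. The first is to find a ball on which the Lyapunov function decreases, and then to confine the solution to it. The local theorem of \cite{WG} is proved in this way, by choosing a margin, deriving a radius from it, and fitting an invariant sublevel set inside the ball of that radius. Kramer \cite[Prop.~3.1]{Kramer} starts from the same bound on the derivative for an equilibrium of an autonomous quadratic system. The stability radius stated there has the same form as the threshold obtained in the proof of Theorem \ref{thm:local} below. Amplitude thresholds based on the decay of a generalized energy also appear in \cite{Nerli}.

The second route is to choose the Lyapunov function so that the cubic term in its derivative vanishes. It is taken for the global theorem of \cite{WG}, starting from a midpoint form of the error dynamics, and for trapping regions in \cite{Bhatt,Goyal}. For the problem of boundedness, Peng et al.\ \cite[Thm.~2]{Peng} connect the two routes by using the size of the cubic term as a parameter. The constant $\kappa$ below plays the same role.

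The proofs in \cite{WG} are not long, and we know of no later simplification of them. Our aim is to remove the confinement step altogether, and with it the need for separate local and global arguments. To do so, we differentiate the \emph{reciprocal} of the error norm. The resulting inequality is linear and holds for non-zero errors of every size, so it can be integrated before anything is known about where the error goes. The substitution is the classical one for Bernoulli's equation, and such changes of variable are standard for non-linear Gronwall inequalities \cite{Bihari}. The error equation and the matrix inequality are those of \cite{WG}. Beyond linear algebra, the proofs use only existence, uniqueness and continuation for ordinary differential equations.

\textbf{Notation}: The symmetric $n\times n$ matrices form the set $\mathcal{S}^n$, ordered by $\preceq$ and $\prec$ in the usual way. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\|v\|_P:=(v^\top Pv)^{1/2}$ for $P\succ0$. We write $B_r(d)$ for the closed Euclidean ball with centre $d$ and radius $r$, and $\boldsymbol{e}_1,\dots,\boldsymbol{e}_n$ for the standard basis. A set is \emph{invariant} if no solution of \eqref{sys} leaves it in forward time. The Jacobian of \eqref{sys} at $z$ is denoted $A_z$, so that
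\[
A_zv=Av+N(z)v+N(v)z,\qquad v\in\mathbb{R}^n.
\]

\section{Observer Convergence}\label{sec:main}

Given a gain $L\in\mathbb{R}^{n\times p}$, the observer is
\begin{equation}\label{obs}
\dot{\hat x}=A\hat x+N(\hat x)\hat x-L(y-C\hat x),\qquad \hat x(0)=\hat x_0.
\end{equation}
Let $e:=x-\hat x$ and $e_0:=e(0)$. Expanding $N(x-e)(x-e)$ gives
\begin{equation}\label{err}
\dot e=(A_{x(t)}+LC)e-N(e)e.
\end{equation}
All of the analysis of \eqref{err} is contained in Theorem \ref{thm:main}. The two theorems of \cite{WG} then correspond to two values of one constant.

\subsection{An error estimate}

\begin{thm}\label{thm:main}
Suppose that $x(t)\in Y\subseteq\mathbb{R}^n$ for all $t\ge0$. Let $\alpha_1,\alpha_2,\alpha_3>0$, $P\in\mathcal{S}^n$ and $R\in\mathbb{R}^{n\times p}$ satisfy
\begin{gather}
\alpha_1I\preceq P\preceq\alpha_2I,\label{Pbnd}\\
PA_z+A_z^\top P+RC+C^\top R^\top\preceq-\alpha_3I,\qquad z\in Y,\label{lmi}
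\end{gather}
and let $\kappa\ge0$ be such that
\begin{equation}\label{kappa}
|v^\top PN(v)v|\le\kappa\|v\|_P\|v\|_2^2,\qquad v\in\mathbb{R}^n.
\end{equation}
If $L:=P^{-1}R$ and $2\kappa\|e_0\|_P<\alpha_3$, then the solution of \eqref{obs} exists for all $t\ge0$ and
\begin{equation}\label{decay}
\|e(t)\|_P\le\frac{\alpha_3\|e_0\|_P}{\alpha_3-2\kappa\|e_0\|_P}\,\exp\Bigl(-\frac{\alpha_3t}{2\alpha_2}\Bigr).
\end{equation}
\end{thm}

\begin{proof}
Since $e\equiv0$ solves \eqref{err}, by uniqueness we may assume that $e$ has no zero on its maximal interval of existence $[0,T)$. Define
\[
w:=\frac1{\|e\|_P}-\frac{2\kappa}{\alpha_3},\qquad
a:=\frac{\alpha_3\|e\|_2^2}{2\|e\|_P^2}\ge\frac{\alpha_3}{2\alpha_2}.
\]
By \eqref{err}, \eqref{lmi} and \eqref{kappa},
\begin{equation}\label{key}
\dot w=-\frac{e^\top P\dot e}{\|e\|_P^3}
\ge\frac{\tfrac12\alpha_3\|e\|_2^2-\kappa\|e\|_P\|e\|_2^2}{\|e\|_P^3}=aw.
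\end{equation}
Hence $w(t)\exp(-\int_0^ta)$ is non-decreasing. As $w(0)>0$,
\[
\frac1{\|e(t)\|_P}\ge w(t)\ge w(0)\exp\Bigl(\frac{\alpha_3t}{2\alpha_2}\Bigr),
\]
which is \eqref{decay}. In particular $e$ is bounded, so $T=\infty$.
\end{proof}

\subsection{Local convergence}

The local result is stated in terms of a constant $\gamma$ which measures the size of $N$. Define matrices $\tilde N(v)$ by $\tilde N(v)u:=\frac12(N(v)u+N(u)v)$, and set
\[
\Theta_{ij}:=\operatorname{tr}\bigl(\tilde N(\boldsymbol{e}_i)^\top\tilde N(\boldsymbol{e}_j)\bigr),\qquad
\gamma:=\sigma_{\max}(\Theta)^{1/2}.
\]
This is the constant used in \cite{WG}, where $\tilde N(\boldsymbol{e}_i)$ is written $\tilde Q^{(i)}$.

\begin{thm}[Local convergence]\label{thm:local}
Suppose that $B_r(d)$ is invariant, that $x_0\in B_r(d)\subseteq Y$, and that \eqref{Pbnd} and \eqref{lmi} hold with $\alpha_1,\alpha_2,\alpha_3>0$. If $L:=P^{-1}R$ and
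\begin{equation}\label{radius}
2\gamma\alpha_2\|e_0\|_2<\alpha_3,
\end{equation}
then $e(t)\to0$ exponentially as $t\to\infty$.
\end{thm}

\begin{proof}
We have $N(v)v=\tilde N(v)v$ and $\|\tilde N(v)\|_F^2=v^\top\Theta v\le\gamma^2\|v\|_2^2$. By the Cauchy--Schwarz inequality,
\[
|v^\top PN(v)v|\le\|v\|_P\|N(v)v\|_P\le\gamma\sqrt{\alpha_2}\,\|v\|_P\|v\|_2^2.
\]
Apply Theorem \ref{thm:main} with $\kappa=\gamma\sqrt{\alpha_2}$, noting that $2\kappa\|e_0\|_P\le2\gamma\alpha_2\|e_0\|_2<\alpha_3$.
\end{proof}

Theorem \ref{thm:local} contains \cite[Thm.~2.6]{WG}, in which \eqref{radius} is replaced by the more restrictive condition
\begin{equation}\label{oldradius}
\|e_0\|_2<\frac{\alpha_3}{2\gamma\alpha_2}\sqrt{\frac{\alpha_1}{\alpha_2}}.
\end{equation}
The requirement $x_0\in B_r(d)$ is implicit there: the ball is assumed invariant for the trajectory $(x(t))_{t\ge0}$, and \eqref{lmi} is applied at $z=x(t)$ for every $t\ge0$. Section \ref{ex:state} shows that it cannot be omitted.

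\subsection{Global convergence}

Following \cite{WG}, let $\mathcal{S}^n_N$ consist of those $P\in\mathcal{S}^n$ for which $v^\top PN(v)v=0$ for all $v\in\mathbb{R}^n$.

\begin{thm}[Global convergence]\label{thm:global}
Suppose that $B_r(d)$ is invariant and that $x_0\in B_r(d)\subseteq Y$. Let $P\in\mathcal{S}^n_N$ be positive definite and let $R\in\mathbb{R}^{n\times p}$ satisfy
\begin{equation}\label{strict}
PA_z+A_z^\top P+RC+C^\top R^\top\prec0,\qquad z\in Y.
\end{equation}
If $L:=P^{-1}R$, then $e(t)\to0$ exponentially as $t\to\infty$, for every $\hat x_0\in\mathbb{R}^n$.
\end{thm}

\begin{proof}
By compactness, \eqref{lmi} holds on $B_r(d)$ for some $\alpha_3>0$. Apply Theorem \ref{thm:main} on this ball with $\kappa=0$, taking $\alpha_1,\alpha_2$ to be the extreme eigenvalues of $P$.
\end{proof}

This contains \cite[Thm.~2.15]{WG}, where the ball is the one returned by a particular semidefinite program. Both theorems of \cite{WG} are now proved, and the rest of the note is supplementary.

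\begin{rem}\label{rem:energy}
\upshape
Property \eqref{energy} has not been used above. It can be used to reduce $\kappa$, by adding a multiple of the identity \eqref{energy} to the cubic term, as is done in the stability analyses \cite{Kalur,Liu}. Let $c:=\sqrt{\alpha_1\alpha_2}$. By \eqref{Pbnd},
\[
(P-cI)^2-(\sqrt{\alpha_2}-\sqrt{\alpha_1})^2P=(P-\alpha_1I)(P-\alpha_2I)\preceq0,
\]
and therefore
\[
|v^\top PN(v)v|=|v^\top(P-cI)N(v)v|\le\gamma(\sqrt{\alpha_2}-\sqrt{\alpha_1})\|v\|_P\|v\|_2^2.
\]
With $\theta:=\sqrt{\alpha_1/\alpha_2}$, condition \eqref{radius} may thus be relaxed to $2\gamma\alpha_2(1-\theta)\|e_0\|_2<\alpha_3$. Since $\theta(1-\theta)\le\frac14$, the resulting radius is at least four times that in \eqref{oldradius}.
\end{rem}

\begin{rem}
\upshape
The design algorithms of \cite{WG} end by checking that the midpoint $(x+\hat x)/2$ is confined to a compact subset of $Y$. As observed there, \eqref{err} can be written $\dot e=(A_{(x+\hat x)/2}+LC)e$. If the check succeeds and the strict inequality \eqref{strict} holds with $P\succ0$, then \eqref{key} is valid with $\kappa=0$ and some $\alpha_3>0$, whether or not $P\in\mathcal{S}^n_N$. Exponential convergence follows as before.
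\end{rem}

\section{Examples}

The first example shows that the threshold in Theorem \ref{thm:main} is exact. The second shows that the assumption on the state is needed.

\subsection{A stationary error at the threshold}

Fix $N$ satisfying \eqref{energy}, a positive definite $P\in\mathcal{S}^n\setminus\mathcal{S}^n_N$ and $\alpha_3>0$. Let $\kappa>0$ be the least constant in \eqref{kappa}. The ratio $v^\top PN(v)v/(\|v\|_P\|v\|_2^2)$ is odd, continuous for $v\neq0$, and unchanged by positive scaling. Hence there is a vector $v$ with
\[
2\kappa\|v\|_P=\alpha_3,\qquad v^\top PN(v)v=-\tfrac12\alpha_3\|v\|_2^2.
\]
Then $u:=PN(v)v+\frac12\alpha_3v$ is orthogonal to $v$, so the skew-symmetric matrix $S:=(uv^\top-vu^\top)/\|v\|_2^2$ satisfies $Sv=u$. Take
\[
A=-I,\qquad C=I,\qquad R=P+S-\tfrac12\alpha_3I,\qquad x_0=0,\qquad Y=\{0\}.
\]
For $L=P^{-1}R$ we have $P(A+LC)=S-\frac12\alpha_3I$. Consequently \eqref{lmi} holds and $(A+LC)v=N(v)v$, so that $e\equiv v$ solves \eqref{err}. Thus no larger ellipsoid $\{\|e_0\|_P<\rho\}$ of convergent initial errors can be guaranteed from $N$, $P$ and $\alpha_3$ alone.

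\subsection{A state starting outside the invariant ball}\label{ex:state}

Let $n=2$, $A=-I$, $C=I$ and
\[
N(x)=\begin{pmatrix}0&-x_2\\x_2&0\end{pmatrix},\qquad
L=\begin{pmatrix}0&0\\3&0\end{pmatrix},\qquad
P=\begin{pmatrix}9&0\\0&1\end{pmatrix},\qquad R=PL.
\]
Every ball $B_r(0)$ is invariant. At $z=0$ the left side of \eqref{lmi} is $\left(\begin{smallmatrix}-18&3\\3&-2\end{smallmatrix}\right)\prec-I$, so \eqref{lmi} holds with $\alpha_3=1$ on $B_r(0)$ for small $r>0$. Along the solution $x(t)=(b\exp(-t),0)^\top$, the error $e=(\xi,\eta)^\top$ satisfies
\[
\dot\xi=-\xi+\eta^2,\qquad \dot\eta=(3-\eta)\xi+(b\exp(-t)-1)\eta.
\]
By \eqref{energy}, it exists for all $t\ge0$.

Given $\delta\in(0,1)$, choose $e_0=(0,\delta)^\top$ and $b=(2+\log(3/\delta))\exp(2)$. Then $\xi\ge0$ throughout, and $\dot\eta>\eta\log(3/\delta)$ whenever $t\le2$ and $0<\eta\le3$. It follows that $\eta\ge3$ on $[1,2]$, whence $\xi(2)\ge9(1-\exp(-1))>3$. The error never leaves the set $\{\xi\ge3,\ \eta\ge2\}$ after this time, because $\dot\xi\ge1$ on the edge $\xi=3$ and $\dot\eta\ge1$ on the edge $\eta=2$. If $x_0$ is unrestricted, convergence can therefore fail for arbitrarily small initial errors.

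\section{Conclusions}

When the matrix inequality \eqref{lmi} holds along the state trajectory, the shifted reciprocal of the error norm satisfies $\dot w\ge aw$. Integrating this inequality proves the local theorem of Wynn and Goulart when $\kappa=\gamma\sqrt{\alpha_2}$, and their global theorem when $\kappa=0$. The matrix inequalities are unchanged, so the larger radius and the estimate \eqref{decay} apply to any gain already certified by those theorems.

\end{document}
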